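# Online Bandit Nonlinear Control without a Stability Certificate or a Disturbance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compete with the best stabilizing controller among $N$ candidates, along one trajectory of an unknown nonlinear system with bandit feedback. The algorithms of Li et al. (2023) and Kim and Lavaei (2025) must be given a stability certificate: a decay rate, a gain and a bound on the disturbance. We give an algorithm, **S**urcharge **A**nd **G**uard (SAG), that knows neither a certificate nor the horizon. For $T\ge N^2$, its regret is $O(N^{1/3}T^{2/3})+\exp(O(|\mathcal U|+1))$, where $\mathcal U$ is the set of destabilizing controllers. The disturbances may be adversarial and unbounded, provided that an empirical moment of order above four is bounded. If they are i.i.d., or if their norms are measured, any order above three suffices, and no order below three does. We also prove that, without a certificate, sublinear regret and finite-gain stability cannot both be guaranteed for general costs.

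## 1 Introduction

A finite pool of controllers can be treated as the arms of a bandit: the agent runs one for a while, observes its cost, and decides whether to keep it. Unlike an arm, a controller leaves a state behind. A destabilizing controller can make that state exponentially large, and its successor pays for it.

Li et al. (2023) and Kim and Lavaei (2025) address this by falsification. Their algorithms are told an inequality
$$\|x_t\|\le\beta_0(t)\|x_0\|+\gamma w_{\max}\tag{1}$$
that stabilizing controllers satisfy, and they delete every controller that violates it. This paper obtains their regret guarantees without knowing (1), and even when the disturbance is so irregular that no controller satisfies it.

**Motivation and contribution.** The certificate $(\beta_0,\gamma,w_{\max})$ is quantitative knowledge about a system that is supposed to be unknown. If it is too strict, the best controller may be deleted, and the regret becomes linear. If it is loose, the regret bound grows with it. For disturbances with only $p$ moments, the largest one up to time $T$ can have size $T^{1/p}$, so enlarging the certificate to cover it costs a power of $T$.

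We improve the main regret theorems of Kim and Lavaei (2025, Theorems 4.6 and 4.10) in three ways.

1. **No certificate.** One algorithm competes with every stabilizing controller at every horizon. The leading constant is polynomial in the constants of the problem and of that controller (Theorem 4.5).
2. **No disturbance bound.** Moments replace $w_{\max}$. For i.i.d. disturbances, and for adversarial disturbances of measured size, the critical order for $O(T^{2/3})$ regret is exactly three (Theorem 4.7).
3. **A smaller leading term.** The logarithms and the factor $(|\mathcal U|+1)^{1/2}$ disappear, as does the restriction on the decay of $\beta_0$ (Corollary 4.6).

The first two are the main contribution, since Li et al. already avoid the factor in $|\mathcal U|$ when a certificate is known.

**Algorithm Design.** SAG never deletes a controller. It uses two other mechanisms.

1. A *surcharge* is added to the cost of each batch. It grows superlinearly in the energy of the batch and in the energy of the state left behind. It pays for the variance of the bandit estimates and for the next controller's transient, whatever the unknown constants are.
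2. A *guard* takes over when a batch becomes too expensive. It searches over controllers and gain tolerances together, and it grants large tolerances rarely. This keeps the transient singly exponential in $|\mathcal U|$.

Table 1: Prior knowledge and regret. The bound with explicit $N$ for SAG assumes $T\ge N^2$.

| Algorithm | Must be told | Disturbances | Regret |
|---|---|---|---|
| Li et al. (2023) | certificate, $T$ | bounded | $\tilde O(N^{1/3}T^{2/3})+e^{O(\lvert\mathcal U\rvert)}$ |
| Kim and Lavaei (2025) | certificate, $T$ | bounded | $[\tilde O(T^{2/3})+\tilde O(T^{-1/3})e^{O(\lvert\mathcal U\rvert)}]N^{1/3}(\lvert\mathcal U\rvert+1)^{1/2}$ |
| SAG | neither | adversarial, $p>4$ moments | $O(N^{1/3}T^{2/3})+e^{O(\lvert\mathcal U\rvert+1)}$ |
| SAG | neither | i.i.d. or measured, $p>3$ | $O(T^{2/3})$ |
| Any algorithm | | $p<3$ | not $O(T^{2/3})$ in the worst case |

**Related works.** *Online switching control* with bandit feedback is studied by Lin et al. (2023) for bounded costs and by the two papers above for pools with destabilizing members. Li et al. (2023, Remark 6) suggest relaxing the certificate whenever the pool becomes empty. This addresses stability, but it gives no regret bound if the best controller is deleted while another survives. Nakamura et al. (2026) obtain $O(\sqrt{T\log N})$ regret with full information, known dynamics and known stability parameters. Sun and Jadbabaie (2026) study finite-time identification of the controller that matches the plant. Ito and Tsuchiya (2025) treat unbounded noise for linear systems.

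*Universal stabilization* by switching on accumulated energy goes back to Mårtensson (1985) and Fu and Barmish (1986). The guard is a rule of this type. Its schedule is modeled on the restart sequence of Luby et al. (1993).

*Adversarial bandits* supply mini-batching (Arora et al., 2012) and the Tsallis regularizer (Audibert and Bubeck, 2009; Abernethy et al., 2015), which Huang et al. (2022) apply to heavy-tailed losses. Adding a correction to the loss to cancel a variance term is known from Cesa-Bianchi et al. (2007) and Wei and Luo (2018). The charge on the final state resembles potential-based shaping (Ng et al., 1999).

**Outline.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and proves the two central lemmas. Section 5 gives examples and Section 6 concludes. The appendices complete the proofs.

**Notation.** Norms are Euclidean and logarithms have base two. The algorithm has one design constant $r>2$. The letter $C$ denotes positive constants that depend only on $r$ and may change between occurrences. For a nonnegative sequence $v$, put
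$$\langle v\rangle_T=\max_{1\le n\le T}\frac1{n+N}\sum_{t<n}v_t.$$

## 2 Problem Formulation

The system is $x_{t+1}=f(x_t,u_t,w_t)$. At time $t$, the agent sees $x_t$, applies $u_t=\pi_i(x_t)$ for one of $N\ge2$ controllers, and sees the number $c_t(x_t,u_t)$, abbreviated $c_t$. Disturbances and cost functions are fixed before play. Unless stated otherwise, expectations are over the agent's randomness. The assumptions involve one constant $K\ge2$, which the agent does not know.

**Assumption 2.1 (Dynamic).** For all $i,t,x$, we have $\|f(x,\pi_i(x),w_t)\|\le K(1+\|x\|+\|w_t\|)$.

**Assumption 2.2 (Cost functions).** The functions $c_t^i(x)=c_t(x,\pi_i(x))$ satisfy
$$0\le c_t^i(x)\le K(1+\|x\|^2),\qquad |c_t^i(x)-c_t^i(y)|\le K(1+\|x\|+\|y\|)\|x-y\|.$$

Kim and Lavaei do not list nonnegativity as an assumption, but the proof of their Lemma D.5 uses it.

**Definition 2.3 (Attracting controller).** Let $x_t^*$ be the trajectory of controller $i^*$ from $x_0$, and $c_t^*$ its costs. We call $i^*$ *attracting* if there is a non-increasing $\beta$ with $H=\sum_{t\ge0}\beta(t)<\infty$ such that its trajectory from any state $x_s$ at any time $s$ satisfies
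$$\|x_t-x_t^*\|\le\beta(t-s)(1+\|x_s-x_s^*\|)\qquad(t\ge s).$$

This is required only along the actual disturbance sequence. Taking $t=s$ shows $H\ge\beta(0)\ge1$. With $w_{-1}=0$, define
$$z_t=1+\|x_t\|^2,\qquad a_t=1+\|x_t^*\|+\|w_{t-1}\|.$$
Then $z_0\le a_0^2$, and under every controller
$$z_{t+1}\le L(z_t+a_{t+1}^2),\qquad L=3K^2.\tag{2}$$

**Definition 2.4 (Destabilizing controller).** A controller belongs to $\mathcal U$ unless all of its trajectories, from any state at any time $s$, satisfy
$$\sum_{t=s}^{s'}z_t\le K\Big(z_s+\sum_{t=s}^{s'}a_t^2\Big)\qquad(s'\ge s).\tag{3}$$

**Assumption 2.5 (Controller pool).** The pool contains an attracting controller $i^*$, and $K\ge6H^2$.

Along a trajectory of $i^*$ we have
$$z_t\le2a_t^2+4\beta(t-s)^2(z_s+a_s^2).\tag{4}$$
Summing shows that $i^*\notin\mathcal U$, so $|\mathcal U|<N$.

**Definition 2.6 (Regret).** $\mathrm{Regret}_T=\mathbb E\sum_{t<T}(c_t-c_t^*)$.

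SAG does not depend on $i^*$. Its bounds therefore hold against all attracting controllers at once, each with its own $K$, $a$ and $\mathcal U$.

We refer to the setting of Kim and Lavaei, with nonnegative costs, as the *certified model*. There, $f$ and the controllers are Lipschitz, the costs are locally Lipschitz with quadratic growth, and $\|w_t\|\le w_{\max}$. A controller is destabilizing if it fails (1) for some initial state and admissible disturbance sequence. It is stabilizing if it always satisfies both (1) and $\|x_t-\tilde x_t\|\le\beta_0(t)\|x_0-\tilde x_0\|$. The function $\beta_0$ is non-increasing and tends to zero. They take $\kappa:=\beta_0(0)=1$. We allow any $\kappa\ge1$, which includes the model of Li et al.

**Lemma 2.7.** In the certified model, Assumptions 2.1, 2.2 and 2.5 hold for every stabilizing $i^*$, the sequence $a_t$ is bounded, and every controller satisfying (1) lies outside $\mathcal U$. Neither $K$ nor the bound on $a_t$ depends on $N$, $T$ or the number of destabilizing controllers.

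*Proof.* Assumptions 2.1 and 2.2 follow from the Lipschitz conditions. Choose $n_0$ with $\beta_0(n_0)\le1/2$ and apply the two stability inequalities afresh every $n_0$ steps. This gives
$$\|x_t-\tilde x_t\|\le\kappa2^{-\lfloor t/n_0\rfloor}\|x_0-\tilde x_0\|,\qquad
\|x_t\|\le\kappa2^{-\lfloor t/n_0\rfloor}\|x_0\|+(2\kappa+1)\gamma w_{\max}.$$
The first inequality gives Definition 2.3 with $H=2\kappa n_0$. The second bounds $a_t$. Squaring and summing it gives (3), because $a_t\ge1$. ∎

In particular, the asymptotically stabilizing controllers of the certified model are exponentially stabilizing. Definition 2.3 also admits controllers that are not (Section 5).

## 3 Algorithm Description

Put $h(t)=2(N+t/N)^{1/3}$. Batches are cut by a clock with speeds $\sigma_t\ge1$. **We take $\sigma_t\equiv1$ everywhere except in Theorem 4.7(ii).** Draw $\varphi$ uniformly from $[0,1)$. A batch starts at time $0$, and at each $t\ge1$ at which the integer part of $\varphi+\sum_{s=1}^t\sigma_s/h(s)$ increases. Write $I_b=[t_b,t_{b+1})$ for batch $b\ge0$ and $\tau_b=h(t_b)$ for its scale.

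Define
$$\lambda_0=1+\frac2r,\qquad\lambda_1=1+\frac{\lambda_0}r,\qquad\lambda_2=1+\frac{\lambda_1}r,\qquad\theta=\frac{\lambda_0}{\lambda_2},\qquad\alpha=\frac{r-2}{r+2},$$
$$P_b=\tau_b^{\lambda_0},\qquad\Theta_b=\tau_b^{\lambda_1},\qquad Z_b=\tau_b^{\lambda_2},\qquad\eta_b=2^{-r}\tau_b^{-2}.$$
On the probability simplex, let $R(v)=\alpha^{-1}\big(N-\sum_i(Nv_i)^\alpha\big)$. The *load* of step $t$ is $e_t=z_t+c_t$, so $z_t\le e_t\le2Kz_t$.

**Algorithm 1 (SAG).** Input: $N$ and $r$. Start with $W=0\in\mathbb R^N$. For each batch $b$:

1. If $z_{t_b}>Z_b$, the batch is *blocked*. Call the guard at all its steps and skip Lines 2–5.
2. Otherwise the batch is *open*. Draw $i_b$ from $p_b=\arg\min_v\{v\cdot W+R(v)/\eta_b\}$.
3. At each $t\in I_b$, apply $\pi_{i_b}$ if $z_t+\sum_{s=t_b}^{t-1}e_s\le\Theta_b$. Otherwise call the guard.
4. With $E_b=\sum_{t\in I_b}e_t$ and $J_b=\sum_{t\in I_b}c_t$, set
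$$S_b=\min\{P_b,\ (E_b/\tau_b)^r+z_{t_{b+1}}^\theta\},\qquad g_b=J_b\mathbf 1\{E_b\le\Theta_b\}+S_b.$$
5. Add $g_b/p_b(i_b)$ to $W(i_b)$.

The guard runs trials $k=1,2,\dots$. Write $k=2^\nu(2j-1)$. Trial $k$ uses the controller whose index is congruent to $j$ modulo $N$, and it has tolerance $\Lambda_k=2^{2^{\nu/2}}$.

**Algorithm 2 (Guard).** Start with $k=F=\bar F=1$, and keep these variables between calls. When called at time $t$:

1. Add $z_t$ to $F$.
2. If $F>\Lambda_k\bar F$, end trial $k$: set $\bar F=F$ and increase $k$ by one.
3. Apply the controller of the current trial.

An open batch is *light* if $E_b\le\Theta_b$ and *heavy* otherwise. Heavy and blocked batches are *bad*. The guard acts only in bad batches. In an open batch, the drawn controller acts on a nonempty initial segment, and the $z_t$ in that segment sum to at most $\Theta_b$.

The map $\lambda\mapsto1+\lambda/r$ has fixed point $r/(r-1)<2$, so $2>\lambda_0>\lambda_1>\lambda_2>r/(r-1)$. Hence
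$$(\Theta_b/\tau_b)^r=P_b=Z_b^\theta,\qquad(Z_b/\tau_b)^r=\Theta_b,\qquad1<\theta<\frac{(r+2)(r-1)}{r^2}\le\frac r2.\tag{5}$$
Put $\zeta=(r-2)/(r+1)$ and $\delta=\min\{\lambda_0-\lambda_1,\ (r-1)\lambda_2-r,\ \zeta\}>0$. Then
$$\Theta_b\le\tau_b^{-\delta}P_b,\qquad\tau_b^rZ_b^{1-r}\le\tau_b^{-\delta}.\tag{6}$$

**Lemma 3.1 (Batches).**

(a) $|I_b|\le2\tau_b$, and $h(s)\le\frac32h(t)$ for $t\le s\le t+2h(t)$.

(b) $P_b\le P_{b'}+2(t_b-t_{b'})$ for $b'\le b$.

(c) At most $y^6$ batches have $\tau_b\le y$.

(d) Time $t\ge1$ starts a batch with probability at most $\sigma_t/h(t)$. For $b\ge1$, we have $\sum_{t=t_b}^{t_{b+1}}\sigma_t/h(t)\ge1$. In particular, $|I_b|\ge\tau_b-1\ge\tau_b/2$ when $\sigma\equiv1$.

*Proof.* Direct calculation gives $h\ge2$, $h'\le1/4$, $(h^{\lambda_0})'\le2$ and $h(t)^6\ge t+1$. These imply (b), (c) and the second part of (a). The clock crosses no integer at times strictly between $t_b$ and $t_{b+1}$. Hence $|I_b|-1\le\tau_b+(|I_b|-1)/4$, which gives $|I_b|\le2\tau_b$. For (d), the phase is uniform, and the clock crosses an integer at both $t_b$ and $t_{b+1}$. ∎

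To analyze a horizon $T$, we cut the last batch at $T$ and omit the term $z_{t_{b+1}}^\theta$ from its surcharge. This changes no action before $T$. We then write
$$Y_b=\frac1{\tau_b}\sum_{t\in I_b}a_t^2,\qquad S=\sum_{b\text{ open}}S_b,\qquad E=\sum_{b\text{ bad}}E_b.$$
The letter $\Gamma$ denotes a quantity of the form $\exp\big(C(|\mathcal U|+1)\log^3K\big)$.

## 4 Main Results

The size of the disturbance enters through
$$A_t=\frac1{h(t)}\sum_{t\le s<\min\{T,\,t+2h(t)\}}a_s^2,\qquad m_T=1+\langle a^r+A^r\rangle_T.$$

### 4.1 Stability

**Theorem 4.1 (Mean-square stability).** Fix an instance with $\sup_Tm_T<\infty$. Under SAG,
$$\frac1T\sum_{t<T}\mathbb E\|x_t\|^2=O(T^{1/(3r)}).$$
If also $c_t(x,u)\ge\mu\|x\|^2$ for some $\mu>0$, then
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|^2\le\frac1\mu\limsup_{T\to\infty}\frac1T\sum_{t<T}c_t^*<\infty.$$

Some growth in the first statement is unavoidable.

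**Theorem 4.2 (No finite gain for general costs).** Suppose an algorithm is given neither a certificate nor the horizon, and has regret $o(T)$ against every stabilizing controller in every instance of the certified model. Then on some such instance, with $N=2$ and a stabilizing controller in the pool,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|=\infty.$$

All our upper bounds use the next lemma, which shows that the guard has nearly linear energy gain. A *stretch* is a maximal interval of consecutive guard steps.

**Lemma 4.3 (Guard).** Let $F$ be the guard's counter after step $T-1$, and put
$$D=1+\sum_{s\text{ starts a stretch}}z_s+\sum_{t\text{ a guard step}}a_t^2.$$
Then $F\le\Gamma\,16^{\sqrt{\log(2F)}}\,D$.

*Proof.* Let $n$ be the current trial. Put $F_0=1$ and $F_n=F$, and for $1\le k<n$ let $F_k$ be the counter when trial $k$ ends. Each completed trial at least doubles the counter, so $n\le\log(2F)$.

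Suppose step $t$ ends trial $k$. Just before that step, the counter is at most $\Lambda_kF_{k-1}$. If $t$ starts a stretch, then $z_t\le D$. Otherwise $z_{t-1}$ has already been counted, and (2) gives $z_t\le L(\Lambda_kF_{k-1}+D)$. In both cases
$$F_k+D\le(L+1)\Lambda_k(F_{k-1}+D).\tag{7}$$
This also holds for the unfinished trial $n$.

Call trial $k$ *sound* if its controller is outside $\mathcal U$ and $\Lambda_k\ge2K+1$. Consider a completed sound trial. Take the states counted during it, together with the state that ended the previous trial, if there is one. They split into trajectories of the trial's controller. Each trajectory begins at that previous state or at the start of a stretch. By (3),
$$(2K+1)F_{k-1}<F_k\le F_{k-1}+K(F_{k-1}+D).$$
Hence $F_{k-1}<D$.

Choose the least $\nu$ with $2^{2^{\nu/2}}\ge2K+1$, and put $\ell=2^{\nu+1}(|\mathcal U|+1)\le C(|\mathcal U|+1)\log^2K$. Any $\ell$ consecutive trials give this tolerance to $|\mathcal U|+1$ distinct controllers, so one of these trials is sound. Thus some $k\ge n-\ell$ has $F_{k-1}\le D$. (If $n\le\ell$, take $k=1$.)

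Among $k,\dots,n$, at most $(\ell+1)2^{-i}+1$ numbers are divisible by $2^i$. Therefore
$$\sum_{l=k}^n\log\Lambda_l\le\sum_{0\le i\le\log n}2^{i/2}\big((\ell+1)2^{-i}+1\big)\le4(\ell+1)+4\sqrt n.$$
Iterating (7) gives $F\le2D\,(16(L+1))^{\ell+1}16^{\sqrt n}$. ∎

Theorem 4.1 is proved in Appendix C and Theorem 4.2 in Appendix A.

**Remark 4.4.** In the certified model with $c_t=\|x\|^2$, Theorem 4.1 and Jensen's inequality give $\limsup_TT^{-1}\sum_{t<T}\mathbb E\|x_t\|\le\gamma w_{\max}$ without knowledge of $\gamma$. This is the asymptotic stability bound of Kim and Lavaei, although theirs holds on every path and ours holds in expectation.

### 4.2 Regret

**Theorem 4.5 (Regret bound).** Under Assumptions 2.1, 2.2 and 2.5, SAG satisfies, for every $T\ge1$,
$$\mathrm{Regret}_T\le K^C\,m_T\,N^{1/3}(T+N^2)^{2/3}+\exp\big(C(|\mathcal U|+1)\log^3K\big).$$
Moreover, $m_T\le C(1+\langle a^{2r}\rangle_T)$.

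The exponential term is multiplied by neither the horizon nor $m_T$. Since $r>2$ is arbitrary, a bounded empirical moment of $a_t$ of any order $p>4$ suffices: take $r=p/2$.

**Corollary 4.6 (Certified model with an unknown certificate).** In the certified model, SAG with $r=3$ satisfies, for all $T\ge N^2$ and against every stabilizing controller,
$$\mathrm{Regret}_T\le O(N^{1/3}T^{2/3})+\exp(O(|\mathcal U|+1)).$$

This follows from Lemma 2.7. Every $X\ge0$ satisfies $X\le T^{2/3}+T^{-1/3}X^{3/2}$, so the last term can also be written as $T^{-1/3}\exp(O(|\mathcal U|+1))$, the form used by Kim and Lavaei.

To state moment conditions on the disturbance alone, put $\omega_t=1+\|w_{t-1}\|$ and suppose that, for some $\rho\in(0,1)$,
$$a_t\le K\sum_{k=0}^t\rho^k\omega_{t-k}.\tag{8}$$
Stable linear closed loops satisfy (8). By Jensen's inequality, it transfers bounded empirical moments from $w$ to $a$.

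**Theorem 4.7 (The critical moment is three).** Let $3<p<4$ and $r=p-1$. In (i) and (ii), suppose that (8) and the assumptions of Theorem 4.5 hold. The implied constants may depend on $N$, $K$, $\rho$, $p$ and the disturbance sequence, but are uniform over the costs.

(i) If the $w_t$ are i.i.d. with a finite $p$th moment, then SAG has regret $O(T^{2/3})$ for almost every disturbance sequence.

(ii) Let the $w_t$ be arbitrary with $\sum_{t<T}\|w_t\|^p=O(T)$. If the agent is told $\|w_{t-1}\|$ at time $t$, then SAG with $\sigma_t=\omega_t$ has regret $O(T^{2/3})$.

(iii) There is a scalar linear system with two controllers, both attracting and satisfying (8), with the following property. For every algorithm, disturbance sequence and $T\ge2$, some admissible quadratic costs force regret at least $\frac12\max_{t\le T-2}w_t^2$ against one of them. Consequently, the conclusion of (i) fails for every algorithm whenever the third moment is infinite, and that of (ii) fails for $p<3$.

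The next lemma is the reason that the exponential term is additive. Apart from that term, the surcharge and the comparator's energy pay for all bad batches.

**Lemma 4.8 (Load of bad batches).** On every path, $E\le S/50+2\sum_bY_b^r+\Gamma$.

*Proof.* Assume there is a bad batch, so that $E\ge1$. Let $\mathcal A$ be the set of open batches with $S_b=P_b$. By (5), it contains every heavy batch.

Suppose a stretch starts at $s\ge1$, and let $b$ be the batch containing $s-1$. Then $b$ is open, and either $b$ is heavy or $b+1$ is blocked. In both cases $b\in\mathcal A$. Different stretches give different batches, and (2) gives $z_s\le L(\Theta_b+a_s^2)$. A stretch starting at time $0$ has $z_0\le a_0^2$. Hence
$$D\le(L+2)\Big(\sum_{b\in\mathcal A}\Theta_b+\sum_{b\text{ bad}}\tau_bY_b\Big).$$
Also $F\le2E$ and $E\le2K(F+\sum_{b\in\mathcal A}\Theta_b)$. Lemma 4.3 now yields
$$E\le G\sum_{b\in\mathcal A}\Theta_b+G\sum_{b\text{ bad}}\tau_bY_b,\qquad G=\Gamma\,16^{\sqrt{\log(4E)}}.\tag{9}$$

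Put $y=(100G)^{r/\delta}$. If $\tau_b>y$, then (6) gives $G\Theta_b\le P_b/100$. Separating the cases $G\tau_bY_b\le Z_b/4$ and $G\tau_bY_b>Z_b/4$, we also get
$$G\tau_bY_b\le Z_b/4+(4G)^r\tau_b^rZ_b^{1-r}Y_b^r\le Z_b/4+Y_b^r.$$
If $\tau_b\le y$, then $G\Theta_b+G\tau_bY_b\le Y_b^r+2G^2y^2$, and there are at most $y^6$ such batches. Every bad batch has $E_b>Z_b$. Substitution in (9) gives
$$E\le S/100+E/4+\sum_bY_b^r+2G^2y^8.$$
Any fixed power of $16^{\sqrt{\log(4E)}}$ is $O(\sqrt E)$. After enlarging $\Gamma$, the last term is therefore at most $\Gamma\sqrt E\le E/4+\Gamma^2$. Rearranging proves the lemma. ∎

*Proof sketch of Theorems 4.5 and 4.7.* The agent is charged $S$ on top of its cost in light batches, so $S$ enters the regret with a negative sign. Half of it absorbs the variance of the estimates. A quarter absorbs the effect of inherited states on the comparator's charges. Lemma 4.8 pays for the bad batches out of the remainder. What is left depends only on $a_t$, and the random phase prevents the adversary from placing large disturbances at batch boundaries. Appendices A, B and D give the full proofs.

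**Remark 4.9 (Lower bound).** Let $\pi_i$ output the $i$th unit vector, let $x_0=0$ and $x_{t+1}=u_t$, and let $c_t^i(x)=\ell_t(i)+\|x-\pi_i(x)\|/\sqrt2$ with $\ell_t(i)\in[0,1]$. This is the bandit problem with unit switching costs. For $T\ge N$, its minimax regret is $\Theta(N^{1/3}T^{2/3}/\log^{2/3}(2+T/N))$ (Gan, 2026, sharpening Dekel et al., 2014). Thus knowing the certificate could improve the dependence of our leading term on $N$ and $T$ by at most a factor of order $\log^{2/3}T$.

## 5 Examples

*Example 1.* Take $x_{t+1}=Ax_t+Bu_t+w_t$, a pool of linear feedback laws, and nonnegative quadratic costs with bounded weights. Every Schur-stable closed loop is attracting and satisfies (8). Under nondegenerate Gaussian noise, or Student noise with more than three degrees of freedom, every controller eventually violates every certificate (1). Theorem 4.7(i) still gives regret $O(T^{2/3})$.

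*Example 2.* Consider the scalar closed loop $x_{t+1}=x_t-\frac12\operatorname{sgn}(x_t)\min\{|x_t|,|x_t|^{3/2}\}$, with $x_t^*\equiv0$. The state halves while $|x_t|>1$. After that, $|x_t|^{-1/2}$ increases by between $1/4$ and $1/2$ per step. This controller is attracting with $\beta(t)=O((1+t)^{-2})$. It converges only polynomially, so by the proof of Lemma 2.7 it is outside the benchmark class of the certified model.

## 6 Conclusion

Regret of order $N^{1/3}T^{2/3}$ in online bandit nonlinear control requires neither a stability certificate nor bounded disturbances, and the term exponential in $|\mathcal U|$ stays additive. One gap remains. For adversarial disturbances whose size is not measured, moments of order above four suffice and moments of order below three do not. We do not settle the orders from three to four.

## Appendix A. Necessity of the Cost and Moment Conditions

*Proof of Theorem 4.2.* The state is scalar, $x_0=0$ and $w_{\max}=1$. The input is $u=(u',u'')$, the cost is $(u'')^2$, and the controllers are $\pi_1(x)=(0,1)$ and $\pi_2(x)=(x,0)$. For $k\in\{1,2,\dots,\infty\}$, let
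$$f_k(x,u,w)=\psi(\min\{|u'|,k\})+w,\qquad\psi(y)=\frac{y^2}{1+y}.$$
Controller 1 is stabilizing for every $k$. For finite $k$, controller 2 gives a contraction with factor $1-(1+k)^{-2}$, so it is stabilizing too. If $0\le w\le k/(k+1)$, the interval $[0,k]$ is invariant under both controllers, and $f_k$ agrees with $f_\infty$ there.

We construct $0=T_0<T_1<\cdots$ and set $w_t=k/(k+1)$ on $[T_{k-1},T_k)$. Given $T_{k-1}$, consider the plant $f_k$ with this disturbance value continued forever. Controller 2 has zero cost, so the algorithm uses controller 1 only $o(T)$ times in expectation.

After $T_{k-1}$, controller 2 contracts toward the fixed point $k$. A fixed number of consecutive uses therefore puts the state above $k/2$. It follows that $\liminf_TT^{-1}\sum_{t<T}\mathbb Ex_t\ge k/2$. Choose $T_k>T_{k-1}$ at which this average is at least $k/3$.

Now run the algorithm on $f_\infty$ with the constructed sequence. Up to time $T_k$, its observations have the same law as in the $k$th instance. Hence the average at $T_k$ is at least $k/3$ for every $k$. ∎

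*Proof of Theorem 4.7(iii).* Let $x_0=0$, $x_{t+1}=w_t$ and $\pi_{1,2}(x)=\pm x$. Let $c_t(x,u)=\frac14(u-\epsilon_tx)^2$, with independent uniform signs $\epsilon_t$. The assumptions and (8) hold for both controllers with $K=6$.

Averaged over the signs, every algorithm has cost $\frac12\sum_{t<T}x_t^2$. The better controller has cost
$$\frac12\sum_{t<T}x_t^2-\frac12\Big|\sum_{t<T}\epsilon_tx_t^2\Big|.$$
Conditioning on one sign and applying Jensen's inequality shows that the absolute value has expectation at least $\max_{t<T}x_t^2$. Some choice of signs therefore gives the stated regret.

If the $w_t$ are i.i.d. with infinite third moment, the second Borel–Cantelli lemma gives $\limsup_t|w_t|/t^{1/3}=\infty$ almost surely. For $p<3$, take $w_t=t^{1/p}$ when $t$ is a power of two and $w_t=0$ otherwise. Then $\sum_{t<T}|w_t|^p=O(T)$, and the lower bound has order $T^{2/p}$. ∎

## Appendix B. Regret Proof for Algorithm 1

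Until the end of Proposition B.4, we condition on $\varphi$. The batches are then fixed. We assume that
$$|I_b|\ge\tau_b^\zeta/K\quad\text{for all batches except the first and last.}\tag{10}$$
For $\sigma\equiv1$, this follows from Lemma 3.1(d). Define
$$V_b=Y_b^r+a_{t_b}^r+\sum_{t\in I_b}\beta(t-t_b)a_t^2,\qquad V=\sum_bV_b.$$
Since $V_b\ge1$, there are at most $V$ batches. For an open batch, let $g_b(i)$ be the charge that would result from drawing $i$. It is determined by the history before the draw. Each run has finitely many possible outcomes, so all expectations are finite.

**Lemma B.1 (Learning).**
$$\mathbb E\Big[\sum_{b\text{ light}}J_b+\frac S2\Big]\le\mathbb E\sum_{b\text{ open}}g_b(i^*)+CNh(T)^2+CV.$$

*Proof.* Let $\Phi_b$ be the minimum of $v\cdot W+R(v)/\eta_b$ at the start of batch $b$. After the last batch, keep its learning rate. We have $0\le R\le N/\alpha$, and $\eta_b$ is non-increasing. Thus $\Phi_0\ge0$, and $\Phi$ does not decrease across a blocked batch.

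Consider an open batch, and write $i=i_b$ and $\bar p=p_b(i)$. The minimizer $p_b$ is interior, because the slope of $R$ is infinite at the boundary. With $D_R$ the Bregman divergence of $R$,
$$\Phi_{b+1}-\Phi_b\ge\min_v\{v_ig_b/\bar p+D_R(v,p_b)/\eta_b\}.$$
If $v_i\ge\bar p$, the expression in braces is at least $g_b$. Otherwise, the $i$th coordinate alone gives $D_R(v,p_b)\ge\frac12(1-\alpha)N^\alpha\bar p^{\alpha-2}(\bar p-v_i)^2$. Minimizing the resulting quadratic shows
$$g_b-(\Phi_{b+1}-\Phi_b)\le\frac{\eta_bg_b^2}{2(1-\alpha)(N\bar p)^\alpha}\le\frac C{N\bar p}+2^{-r-1}(g_b/\tau_b)^q.\tag{11}$$
The second step is the weighted AM–GM inequality, with $q=2/(1-\alpha)=(r+2)/2<r$.

In a light batch, $(E_b/\tau_b)^r\le S_b$ by (5), so $(J_b/\tau_b)^q\le1+S_b$. In every open batch, $(S_b/\tau_b)^q\le S_bP_b^{q-1}/\tau_b^q=S_b$. Therefore $(g_b/\tau_b)^q\le2^{q-1}(1+2S_b)$, and the right side of (11) is at most $C/(N\bar p)+1+S_b/2$.

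Given the past, $1/(N\bar p)$ has mean one, and the increment of $W(i^*)$ has mean $g_b(i^*)$. The final value of $\Phi$ is at most $W(i^*)+CNh(T)^2$. Sum (11) and take expectations. ∎

**Lemma B.2 (Charges of the comparator).** Put $J_b^*=\sum_{t\in I_b}c_t^*$. On every path,
$$\sum_{b\text{ open}}\big(g_b(i^*)-J_b^*\big)\le K^CV+\frac1{20}\sum_{b\text{ open}}z_{t_b}^\theta.$$

*Proof.* Fix an open batch and write $s=t_b$ and $z=z_s\le Z_b$. Run $i^*$ from $x_s$ through the batch without the guard. Let $\tilde J$, $\tilde E$ and $\tilde z$ be the resulting cost, load and final value of $1+\|x\|^2$.

If $\tilde E\le\Theta_b$, drawing $i^*$ produces exactly this trajectory. Otherwise it produces a heavy batch, whose charge is $P_b\le(\tilde E/\tau_b)^r$. In both cases
$$g_b(i^*)\le\tilde J+(\tilde E/\tau_b)^r+\tilde z^\theta,$$
where the last term is absent in the last batch. We bound the three terms in turn.

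*Cost.* The distance $d_t$ from this trajectory to $x_t^*$ is at most $\beta(t-s)(\|x_s\|+a_s)$. Assumption 2.2 and the inequality $2a_t(\|x_s\|+a_s)\le a_t^2+2(z+a_s^2)$ give
$$\tilde J-J_b^*\le K\sum_{t\in I_b}(2a_t+d_t)d_t\le K^C(V_b+z).$$

*Load.* By (3), $\tilde E\le2K^2(z+\tau_bY_b)$. By (5) and (6),
$$(z/\tau_b)^r=\Theta_b(z/Z_b)^r\le\Theta_b(z/Z_b)^\theta\le\tau_b^{-\delta}z^\theta.$$
Hence $(\tilde E/\tau_b)^r\le K^C(V_b+\tau_b^{-\delta}z^\theta)$.

*Final state.* In the first batch the trajectory is $x^*$, so $\tilde z\le a_{t_1}^2$. In any later batch but the last, (10) gives $\beta(|I_b|)\le H/|I_b|\le K^2\tau_b^{-\zeta}$. Using (4) and $2\theta\le r$, we obtain in both cases
$$\tilde z^\theta\le K^C(V_b+V_{b+1}+\tau_b^{-\delta}z^\theta).$$

Finally, $1\le z\le\tau_b^2$. Thus $z+\tau_b^{-\delta}z^\theta\le2z^{\theta'}$, where $\theta'=\max\{1,\theta-\delta/2\}<\theta$. By Young's inequality, $K^Cz^{\theta'}$ is at most $z^\theta/20$ plus a larger fixed power of $K$. That power is absorbed because $V_b\ge1$. Summing over the open batches finishes the proof. ∎

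**Lemma B.3 (Inherited states).** On every path, $\sum_{b\text{ open}}z_{t_b}^\theta\le a_0^r+5S+2E$.

*Proof.* For an open batch $b$, let $n_b$ be the total length of the consecutive blocked batches immediately before it. Since $e_t\ge1$, we have $\sum_bn_b\le E$. Also $z_{t_b}^\theta\le P_b$.

Suppose there is an earlier open batch, and let $b'$ be the latest one. If $S_{b'}=P_{b'}$, Lemma 3.1 gives
$$P_b\le P_{b'}+4\tau_{b'}+2n_b\le5S_{b'}+2n_b.$$
Otherwise $z_{t_{b'+1}}^\theta\le S_{b'}<P_{b'}$. Then $b'+1$ is open, so $b=b'+1$ and $z_{t_b}^\theta\le S_{b'}$.

For the first open batch, either $b=0$ and $z_0^\theta\le a_0^r$, or batch $0$ is blocked. In the latter case $P_0<z_0^\theta\le a_0^r$, so $P_b\le a_0^r+2n_b$. Add these bounds. ∎

**Proposition B.4.** Under (10),
$$\mathbb E\Big[\sum_{t<T}(c_t-c_t^*)+\frac S5\Big]\le CNh(T)^2+K^CV+\Gamma.$$

*Proof.* The agent's cost is at most $\sum_{b\text{ light}}J_b+E$, and $J_b^*\ge0$ in blocked batches. By Lemmas B.1–B.3,
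$$\mathbb E\sum_{t<T}(c_t-c_t^*)\le CNh(T)^2+K^CV+\mathbb E\Big[-\frac S2+\frac S4+\frac{11}{10}E\Big].$$
Lemma 4.8 bounds the last bracket by $-S/5+3V+2\Gamma$. ∎

*Proof of Theorem 4.5.* It remains to average $V$ over $\varphi$. For nonnegative non-increasing weights $\chi_t$, summation by parts gives
$$\sum_{t<T}\chi_tv_t\le\langle v\rangle_T\Big(N\chi_0+\sum_{t<T}\chi_t\Big).\tag{12}$$
Take $\chi_0=1$ and $\chi_t=1/h(t)$ for $t\ge1$. Lemma 3.1(a) gives $Y_b\le A_{t_b}$. Together with Lemma 3.1(d), it yields
$$\mathbb EV\le\sum_{t<T}\chi_t(A_t^r+a_t^r)+\sum_{t<T}\Big(\beta(t)+\frac{3H}{2h(t)}\Big)a_t^2.$$
Apply (12) to both sums. Each of $N$, $\sum_{t<T}1/h(t)$ and $Nh(T)^2$ is at most $4N^{1/3}(T+N^2)^{2/3}$. Hence
$$\mathbb EV\le K^Cm_TN^{1/3}(T+N^2)^{2/3},\tag{13}$$
and Proposition B.4 proves the regret bound.

For the bound on $m_T$, Jensen's inequality gives $A_t^r\le Ch(t)^{-1}\sum_sa_s^{2r}$, with the sum over the window defining $A_t$. Each $s$ lies in at most $3h(s)$ windows, and each of these has $h(t)\ge\frac23h(s)$. For $t<n$, the windows lie in $[0,5(n+N))$. Therefore $\sum_{t<n}A_t^r\le C(n+N)\langle a^{2r}\rangle_T$. Since $a_t^r\le a_t^{2r}$, the claim follows. ∎

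## Appendix C. Stability Proof

*Proof of Theorem 4.1.* Boundedness of $m_T$ gives $\sum_{t<T}c_t^*\le K\sum_{t<T}a_t^2=O(T)$. The second statement then follows from Theorem 4.5.

For the first statement, Proposition B.4, (13) and nonnegativity of the costs give $\mathbb ES=O(T)$. Lemma 4.8 then gives $\mathbb EE=O(T)$. The number of batches is at most $B=2+\sum_{t<T}1/h(t)=O(T^{2/3})$. A light batch has $E_b\le\tau_bS_b^{1/r}$. By the inequalities of Hölder and Jensen,
$$\mathbb E\sum_{b\text{ light}}E_b\le h(T)B^{1-1/r}(\mathbb ES)^{1/r}=O(T^{1+1/(3r)}).$$
Since $\|x_t\|^2\le e_t$, the theorem follows. ∎

## Appendix D. Regret Proof under More than Three Moments

Here $N$ is fixed, so $h(t)$ has order $(1+t)^{1/3}$. By (8) and Jensen's inequality, for each fixed $s\ge1$,
$$a_t^s=O\Big(\sum_{k=0}^t\rho^k\omega_{t-k}^s\Big).\tag{14}$$
In both parts of the theorem, it follows that $\sum_{t<n}a_t^p=O(n)$. In part (i), this holds almost surely by the strong law of large numbers.

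*Proof of Theorem 4.7(i).* In this proof, expectations are over the disturbances. We use two classical facts about centered i.i.d. variables $\xi_j$ with $\mathbb E|\xi_1|^s<\infty$, where $1<s<2$.

- Almost surely, $\sum_{j\le n}\xi_j=o(n^{1/s})$ (Marcinkiewicz and Zygmund, 1937).
- For deterministic coefficients $d_j$, we have $\mathbb E|\sum_jd_j\xi_j|^s\le2\sum_j|d_j|^s\,\mathbb E|\xi_1|^s$ (von Bahr and Esseen, 1965).

Take $s=p/2$. Put $\xi_j=\omega_j^2-\mathbb E\omega_j^2$ for $j\ge1$ and $\xi_j=0$ otherwise, and define
$$X_t=\sum_{k\ge0}\rho^k\sum_{t\le j<t+2h(t)}\xi_{j-k}.$$
By (14), $A_t=O(1+|X_t|/h(t))$, uniformly in $T$.

Each inner sum is a difference of partial sums with indices $O(t)$, so $X_t=O(t^{2/p})$ almost surely. The coefficients of the $\xi_j$ in $X_t$ are bounded and nonnegative, and they sum to $O(h(t))$. Hence $\mathbb E|X_t|^{p/2}=O(t^{1/3})$. Put
$$\varepsilon=\frac{r+2}3-\frac{2r}p=\frac{(r-1)(r-2)}{3(r+1)}>0.$$
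The series $\sum_{t\ge1}|X_t|^{p/2}t^{-4/3-\varepsilon}$ has finite expectation, so it converges almost surely. Since $r>p/2$,
$$(|X_t|/h(t))^r=O\big(|X_t|^{p/2}t^{2r/p-1-r/3}\big)=O\big(t\cdot|X_t|^{p/2}t^{-4/3-\varepsilon}\big).$$
Thus $\sum_{t<n}A_t^r=O(n)$, and $\sup_Tm_T<\infty$ almost surely. Theorem 4.5 applies. ∎

*Proof of Theorem 4.7(ii).* The moment condition gives $\omega_t=O(h(t)^{3/p})=O(h(t)^{1-\zeta})$. By Lemma 3.1(d), condition (10) holds for every $\varphi$ after enlarging $K$. The batches do not depend on the agent's draws, so Proposition B.4 applies. It suffices to show that $\mathbb EV=O(T^{2/3})$.

The clock crosses no integer after the first step of a batch and before the next batch. Hence $\sum_{t\in I_b}\omega_t\le\omega_{t_b}+\frac32\tau_b=O(\tau_b)$. Put $Y_b'=\tau_b^{-1}\sum_{t\in I_b}\omega_t^2$. Hölder's inequality gives
$$(Y_b')^r\le\tau_b^{-r}\Big(\sum_{t\in I_b}\omega_t\Big)^{r-1}\sum_{t\in I_b}\omega_t^{r+1}=O\Big(\sum_{t\in I_b}\frac{\omega_t^p}{h(t)}\Big).$$
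By (14) and the monotonicity of $\tau_b$, we have $Y_b=O(\sum_{b'\le b}\rho^{b-b'}Y'_{b'})$. Jensen's inequality then gives $\sum_bY_b^r=O(\sum_{t<T}\omega_t^p/h(t))$.

For the other two terms of $V$, the first batch contributes $O(1)$. A later batch starts at $t$ with probability at most $\omega_t/h(t)$. Since $1\le\omega_t\le a_t$, we have $\omega_ta_t^r\le a_t^p$ and $\omega_ta_s^2\le a_t^p+a_s^p$. Summability of $\beta$ and Lemma 3.1(a) bound the expected contribution of these terms by $O(\sum_{t<T}a_t^p/h(t))$. By (12), this sum is $O(T^{2/3})$. ∎
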